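\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newdefinition{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sz}[1]{\langle #1\rangle}

\begin{document}
\begin{frontmatter}

\title{Heavy-traffic Asymptotics to All Orders, Uniform in the Tail, for Cyclic Polling Systems with Visit Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a cyclic polling system with any number of queues, in which the server visits a queue only if its length has reached a fixed threshold. Arrivals are Poisson, service and switch-over times have finite exponential moments, and visits are gated, exhaustive or of an intermediate type. For loads $\rho$ near one, we expand the probability of finding $n$ customers at the beginning of a visit in powers of $1-\rho$ and $1/n$, to every order. The remainder is a relative error, and no relation between $n$ and $\rho$ is assumed. If the total switch-over time has positive mean, the leading term is a gamma density and the thresholds change only a constant factor. In that case we also approximate the tail of the time-stationary queue length with relative error $O(1-\rho)$ on the whole half-line. The same holds for the waiting time at a gated or exhaustive queue whose threshold is at most one, and an example shows that this rate is sharp.
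\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec1}

Thresholds are a simple way to share one server among several classes of traffic. In communication switches they balance real-time traffic against data \cite{Lee}. In production systems they avoid set-ups for queues that hold little work \cite{Hofri,Gupta,Gunalay}. Such systems run at high load and are dimensioned against small overflow or delay probabilities. An approximation is therefore most useful if its \emph{relative} error is small when the load is near one and the level is far out in the tail.

Liu, Chu and Wu \cite{Liu} analyzed a three-queue threshold system by the singular-perturbation technique of \cite{Morrison,Boon}. They dropped the boundary equations, found the lowest-order term, and used the exact tail of the limit to approximate the tails of the stable queues. They suggested that higher-order terms follow in the same way, proposed the technique for larger systems without the branching property, and asked for more accurate approximations. This raises three questions. Is such an expansion valid to every order? How much do the boundary equations matter? Does a heavy-traffic approximation stay accurate arbitrarily far into the tail?

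For classical cyclic systems, heavy traffic and tails have separate theories. Coffman, Puhalskii and Reiman \cite{CPR} proved a Bessel limit for two queues. Van der Mei \cite{Mei99,Mei07} obtained gamma limits for any number of queues, using the branching structure found by Resing \cite{Resing} and, in \cite{Mei07}, a theorem of Quine \cite{Quine}. These weak limits concern levels of order $1/(1-\rho)$. Olsen \cite{Olsen} proposed related approximations for state-dependent set-ups. At a fixed load, Choudhury and Whitt \cite{CW} observed tails of the form $\alpha x^{\beta}\e^{-\eta x}$ numerically. Assuming this form, Duffield \cite{Duffield} expressed its exponents through fixed points and Lyapunov exponents of the polling recursion. Foley and McDonald \cite{Foley} studied the paths along which a polling system reaches rare states.

In this paper we answer the three questions for cyclic systems with Poisson arrivals, finite exponential moments and fixed thresholds that decide whether a polled queue is visited. Such thresholds destroy the branching property. Write $\ep=1-\rho$, and suppose that the total switch-over time has positive mean. Theorem \ref{thm1} shows that the queue length $Z$ at the beginning of a visit satisfies, for every $M$,
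\[
\P\{Z=n\}=C_\ep\frac{\theta^{\kappa}n^{\kappa-1}\e^{-\theta n}}{\Gamma(\kappa)}
\Big\{1+\sum_{1\le j+k<M}c_{jk}\frac{\ep^j}{n^k}+O\big((\ep+n^{-1})^M\big)\Big\},
\]
uniformly in $n\ge1$ and small $\ep$. Here $\theta$ and $\kappa$ are convergent power series in $\ep$, and the thresholds enter the expansion only through $C_\ep=1+O(\ep^\kappa)$. The theorem also covers instantaneous switches. For positive switch-over times, Theorem \ref{thm2} gives a uniform relative error $O(\ep)$ for the time-stationary queue length, and for the waiting time at a gated or exhaustive queue with threshold at most one. To our knowledge both results are new even without thresholds. The thresholds of \cite{Liu} interrupt a visit, so that model is not a special case of ours.

The description of the exponents by a fixed point and its multiplier is Duffield's. We also borrow the reciprocal coordinate used for perturbed parabolic points \cite{Shishikura} and the contours of Flajolet and Odlyzko \cite{FO}. The new steps are a summation of the perturbation series that is uniform up to the singularity, and a bound on the unknown boundary functions.

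Section \ref{sec2} describes the model, and Section \ref{sec3} sets up the perturbation. The expansion is proved in Section \ref{sec4}. Section \ref{sec5} treats time-stationary queue lengths and waiting times. Section \ref{sec6} works out an example, and Section \ref{sec7} concludes.

\section{Model Description}\label{sec2}

One server attends $K\ge2$ queues $Q_1,\dots,Q_K$ with infinite buffers. Type $j$ customers arrive at $Q_j$ in a Poisson stream of rate $\lambda_j=(1-\ep)\hat\lambda_j>0$. Their service time $B_j>0$ has mean $b_j$. We put $\hat\rho_j=\hat\lambda_jb_j$ and assume $\sum_j\hat\rho_j=1$, so that the load is $\rho=1-\ep$. The switch-over time into $Q_j$ is $S_j\ge0$, and $r=\sum_j\E S_j$. All arrival streams, service times and switch-over times are independent. The functions $\beta_j(s)=\E\e^{sB_j}$ and $\sigma_j(s)=\E\e^{sS_j}$ are assumed finite for some $s>0$.

The policy is given by integer thresholds $N_j$ and random depths $J_j\in\{0,1,\dots,\infty\}$ with $\P\{J_j\ge1\}>0$.
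\begin{enumerate}[1.]
\item In each cycle the server polls $Q_1,\dots,Q_K$ in turn. If $Q_j$ holds fewer than $N_j$ customers, it is skipped in zero time. Otherwise the server spends a time $S_j$ and then visits $Q_j$.
\item Every customer present in $Q_j$ when the visit begins draws an independent depth distributed as $J_j$. He forms generation $0$ of a family, and the type $j$ arrivals during the services of generation $k$ form generation $k+1$. The generations below the depth are served, without preemption, and the others wait.
\item If every queue is below its threshold when a cycle starts, the server takes a vacation until some threshold is reached, and then polls $Q_1$.
\end{enumerate}
Thus $J_j=1$ is gated service and $J_j=\infty$ is exhaustive service. Depths in $\{0,1\}$ and $\{0,\infty\}$ give the binomial-gated and binomial-exhaustive disciplines. We put $\varsigma_j=\E\hat\rho_j^{\,J_j}\in[0,1)$.

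We assume either that all $N_j\ge1$, or that all $N_j=0$ and $r>0$. The second case is called the \emph{classical model}.

Let $X_n\in\mathbb Z_+^K$ be the queue-length vector at the start of cycle $n$, before any vacation. Let $X$ have its stationary law, with probability generating function (PGF) $F(z)=\E\prod_jz_j^{X(j)}=\E z^X$ and total population $|X|$. Let $X_i^b$ and $X_i^c$ be the stationary lengths of $Q_i$ at the beginning and completion of its visit, a skipped visit being counted as one of length zero. The letter $Z$ denotes any of
\[
X_i^b,\qquad |X|,\qquad X_i^c\ \ (\text{if }\varsigma_i>0),
\]
and $\Phi$ denotes its PGF.

Throughout, $\ep$ is sufficiently small and all other parameters are fixed. Constants $C,c_1,c_2,\dots$, and those implied by $O(\cdot)$ and $\asymp$, may depend on these parameters and on the order $M$. They never depend on $\ep$ or on the running variables. Vector inequalities are componentwise.

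\section{Perturbation}\label{sec3}

\subsection{The system without thresholds}

Put $s(z)=\sum_l\lambda_l(z_l-1)$. A customer present at the beginning of a visit to $Q_j$ is replaced by a population with PGF $h_j=\E h_j^{[J_j]}$, where
\begin{equation}\label{eq:h}
h_j^{[0]}=z_j,\qquad h_j^{[k+1]}=\beta_j\Big(\sum_{l\ne j}\lambda_l(z_l-1)+\lambda_j\big(h_j^{[k]}-1\big)\Big),
\end{equation}
and $h_j^{[\infty]}$ is the limit. Let $T_j$ replace $z_j$ by $h_j(z)$, and define
\[
f=T_1\circ\cdots\circ T_K,\qquad g(z)=\prod_j\sigma_j\big(s(T_j\circ\cdots\circ T_K(z))\big).
\]
A superscript $\circ$ marks the \emph{comparison system}, which starts from $X_0$ and runs cycles $0$ and $1$ with all thresholds equal to zero. We observe $Z$ and $Z^\circ$ in cycle $1$. As in \cite{Resing},
\[
\E[z^{X_1^\circ}\mid X_0=x]=g(z)f(z)^x,\qquad \E[z^{Z^\circ}\mid X_0=x]=m(z)Y(z)^x .
\]
In the second formula $z$ is a scalar, and $m$ is a product of switch-over transforms. For $Z=X_i^b$, the vector $Y(z)$ is obtained from $(1,\dots,z,\dots,1)$, with $z$ in position $i$, by applying $T_{i-1},\dots,T_1$ and then $f$. For $X_i^c$ one first applies $T_i$, and for $|X|$ one has $Y(z)=f(z\one)$. If $r=0$, then $g=m=1$.

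\begin{lem}\label{lem1}
Let $b=(b_1,\dots,b_K)^{\mathsf T}$.
\begin{enumerate}[(i)]
\item The functions $f,g,m,Y$ are analytic in $(\ep,z)$ for $\ep$ near $0$ and $z$ in a neighborhood of the closed unit polydisc or disc.
\item $Df(\one)b\le(1-c_1\ep)b$ for some $c_1>0$.
\item At $\ep=0$ we have $Df(\one)b=b$ and $\nabla g(\one)\cdot b=r$. The eigenvalue $1$ is simple and the others have modulus below $1$. If $\ell\ge0$ is the left eigenvector with $\ell\cdot b=1$, then $q=\frac12\ell\cdot D^2f(\one)[b,b]>0$.
\item At $\ep=0$ we have $Y'(1)>0$, and $|Y_j(z)|<1$ for all $j$ when $|z|\le1$, $z\ne1$.
\end{enumerate}
\end{lem}

\begin{proof}
Since $\hat\rho_j<1$, the recursion \eqref{eq:h} is a contraction on a disc of radius slightly above $1$, uniformly for complex $\ep$ near $0$ and $z$ near the closed polydisc. This gives (i).

By induction, $\nabla h_j^{[k]}(\one)\cdot b$ equals $b_j$ at $\ep=0$, and is at most $(1-\ep)b_j$ for $k\ge1$. This gives (ii) and the two identities in (iii).

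We have $\partial_lh_j(\one)>0$ for all $l\ne j$, and consecutive maps update different coordinates. Hence, once a freshly updated coordinate of a nonnegative tangent vector is positive, so are all later ones. It follows that $Y'(1)>0$, and that every column of $Df(\one)$ is positive, except that the last may vanish. Perron's theorem gives the spectral claim. Also $q>0$, because $\partial_l^2h_j(\one)>0$ for $l\ne j$.

Finally, on the closed polydisc $|h_j(z)|<1$ whenever $z_l\ne1$ for some $l\ne j$. If $\varsigma_i>0$ and $z\ne1$, then $h_i(1,\dots,z,\dots,1)\ne1$. The same propagation through one full cycle completes (iv).
\end{proof}

A skipped queue holds a bounded number of customers, and a vacation adds a bounded number. Hence (ii) gives $\E[b\cdot X_1\mid X_0=x]\le(1-c_1\ep)\,b\cdot x+C$ in the system with thresholds.

Moreover, from each fixed state the chain reaches $0$ within two cycles with probability bounded below uniformly in $\ep$. To see this, give all customers positive depths, let $N_j$ customers join every $Q_j$ during the first service, and let nobody else arrive outside an initial vacation. By Foster's criterion the stationary law exists, is unique and has finite mean.

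\subsection{The boundary terms}

The thresholds add unknown functions to the equation for $F$. The next lemma bounds all of them by one number.

\begin{lem}\label{lem2}
There are $\chi>0$ and $\varrho_0<1$ with the following property. Fix $\varrho\in[\varrho_0,1)$ and put $\varpi=\E\varrho^{|X|}$.
\begin{enumerate}[(i)]
\item We have
\begin{equation}\label{eq:F}
F(z)=g(z)F(f(z))+R(z),\qquad \Phi(z)=m(z)F(Y(z))+\widetilde R(z),
\end{equation}
where $R(\one)=\widetilde R(1)=0$. The functions $R,\widetilde R$ are analytic and $O(\varpi)$ when their variables have modulus below $\e^\chi$. They vanish in the classical model.
\item Put $R'=\nabla R(\one)\cdot b$. For some $c_2>0$ and all $z\in[0,1]^K$,
\[
rF(z)+R'\ge c_2\P\{X=0\}-C\varpi(\ep+|z-\one|).
\]
\item Given $\varrho_1\in(\varrho,1)$ and $H<\infty$, there is $c_3>0$ such that $F(\varrho_1\one)\le H\varpi$ implies $\P\{X=0\}\ge c_3\varpi$.
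\end{enumerate}
\end{lem}

\begin{proof}
Work in steady state. Let $\mathcal B$ be the event that a skip or a vacation occurs in cycle $0$ or $1$. Couple the comparison system so that it agrees with the real one off $\mathcal B$. Let $\Xi$ be $|X_0|$ plus the durations of these two cycles and their numbers of arrivals, in both systems.

Condition on $X_{-1}=x$, with $|x|$ large. Some queue holds at least $|x|/K$ customers and is visited in cycle $-1$. Each of these customers, independently and with probability bounded below, is served and sees an arrival at the next queue. So the next queue holds a fixed fraction of $|x|$ when polled, except with exponentially small probability. Repeating this at most $3K$ times gives $\P_x(\mathcal B)\le C\e^{-c_4|x|}$.

The time spent on a family is dominated by a busy period of load $\hat\rho_j<1$, which has an exponential moment. Since boundedly many visits are involved, $\E_x\e^{2\chi\Xi}\le C\e^{C\chi|x|}$ for all small $\chi$, with $C$ independent of $\chi$. For small $\chi$, the Cauchy--Schwarz inequality and averaging over $x$ give
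\begin{equation}\label{eq:B}
\E[\e^{\chi\Xi};\mathcal B]\le C\varpi .
\end{equation}
Part (i) follows, since $R=\E[z^{X_1}-z^{X_1^\circ};\mathcal B]$ and $\widetilde R=\E[z^Z-z^{Z^\circ};\mathcal B]$.

Let $\mathcal T$ be the length of cycle $0$, and $I$ the time in it not spent on service. Wald's identity gives $\E[b\cdot(X_1-X_0)]=\E I-\ep\E\mathcal T$, and likewise in the comparison system. Subtracting and using \eqref{eq:B}, we get $R'=\E[I-I^\circ;\mathcal B]+O(\ep\varpi)$. The variable $I^\circ$ is independent of $X_0$ and has mean $r$, so
\[
\E[z^{X_0}I]=rF(z)+R'+O\big(\varpi(\ep+|z-\one|)\big).
\]
As $\E[I\mid X_0=0]$ is bounded below, (ii) follows.

Under the hypothesis of (iii), $\E[\varrho^{|X|};|X|>k]\le(\varrho/\varrho_1)^kH\varpi\le\varpi/2$ for a fixed large $k$. Hence $\P\{|X|\le k\}\ge\varpi/2$. From these finitely many states the chain reaches $0$ within two cycles with probability bounded below, and stationarity gives (iii).
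\end{proof}

\subsection{The second fixed point}

Put $y=z-\one$. Until the end of Section \ref{sec4} we regard $f,g,F,R$ as functions of $y$, and measure $f$ and $Y$ from $\one$, so that $f(0)=0$. Write $y=tb+v$ with $\ell\cdot v=0$.

The equation $\sum_j\lambda_j(\beta_j(\gamma)-1)=\gamma$ has an analytic solution $\gamma=c\ep+O(\ep^2)$, where $c=2/\sum_j\hat\lambda_j\E B_j^2$. By \eqref{eq:h}, every $T_j$ fixes the point
\[
y^*=(\beta_j(\gamma)-1)_j=c\ep b+O(\ep^2).
\]
Count each of $\ep,t,v$ as having degree one. Since both $0$ and $y^*$ are fixed, Lemma \ref{lem1} gives
\begin{equation}\label{eq:quad}
\begin{split}
t\circ f&=t+qt(t-c\ep)+(\text{quadratic terms containing }v)+(\text{degree}\ge3),\\
v\circ f&=\Theta v+(\text{degree}\ge2),
\end{split}
\end{equation}
where $\Theta$ has spectral radius below $1$. The leading eigenvalue of $Df(y^*)$ is therefore analytic in $\ep$ and equals $\Lambda=1+qc\ep+O(\ep^2)$. Define
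\begin{equation}\label{eq:kappa}
\kappa=\frac{\log g(y^*)}{\log\Lambda}=\frac{\sum_j\log\sigma_j(\gamma)}{\log\Lambda}.
\end{equation}
This function is analytic at $\ep=0$, with $\kappa(0)=r/q$.

\begin{lem}\label{lem3}
Near $y=0$ there are coordinates $(\tau,\tilde v)$ centered at $y^*$, analytic in $(\ep,y)$ and real for real arguments, whose linear parts are $c\ep-t$ and $v$. For an analytic function $w$, a suitable norm and some $\vartheta<1$,
\[
\tau\circ f=w\tau,\qquad w=\Lambda-q\tau+O(|\tilde v|+\ep|\tau|+|\tau|^2),\qquad |\tilde v\circ f|\le\vartheta|\tilde v|+C|\tau|^2 .
\]
At $y=0$ we have $w=1$, $\tilde v=O(\ep^2)$ and $\tau=\bar\tau$, where $\bar\tau=c\ep+O(\ep^2)$.
\end{lem}

\begin{proof}
We construct the strong stable manifold by Irwin's method \cite{Irwin}. Choose affine coordinates $(\tilde t,\tilde v)$ centered at $y^*$, analytic in $\ep$ and equal to $(t,v)$ at $\ep=0$, in which $f=(\Lambda\tilde t+f_1,\Theta_\ep\tilde v+f_2)$ with $f_1,f_2$ of second order in $(\tilde t,\tilde v)$. Choose the norm so that $\|\Theta_0\|<\vartheta<1$. In the Banach space of sequences that are $O(\vartheta^k)$, consider
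\[
\tilde v_k=\Theta_\ep^k\tilde v_0+\sum_{l<k}\Theta_\ep^{k-1-l}f_2(\tilde t_l,\tilde v_l),\qquad
\tilde t_k=-\sum_{l\ge k}\Lambda^{k-1-l}f_1(\tilde t_l,\tilde v_l).
\]
The implicit function theorem gives a unique small solution, analytic in $(\ep,\tilde v_0)$, with $\tilde t_0=\phi(\ep,\tilde v_0)=O(|\tilde v_0|^2)$. Solutions are orbits of $f$ and their shifts are solutions, so the graph of $\phi$ is invariant.

Put $\tau=\phi(\ep,\tilde v)-\tilde t$. Then $\tau\circ f$ vanishes on the smooth hypersurface $\tau=0$ and is divisible by $\tau$. The estimates follow from Taylor's formula and \eqref{eq:quad}. Finally $w(0)=1$, because $f(0)=0$ and $\bar\tau\ne0$ for $\ep\ne0$.
\end{proof}

Since $\ell\cdot Y'(1)>0$, the equation
\begin{equation}\label{eq:theta}
\tau\big(Y(\e^\theta)\big)=0
\end{equation}
defines an analytic function $\theta(\ep)$ with $\theta(0)=0$ and $\theta'(0)=c/(\ell\cdot Y'(1))>0$. Neither $\theta$ nor $\kappa$ depends on the thresholds.

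\section{Model analysis}\label{sec4}

Fix an integer $M\ge1$ and write $\sz y=\ep+|y|$.

\subsection{Equating the terms of every order}

An orbit of $f$ may stay near $y^*$ for an arbitrarily long time. A remainder of high order is then not enough to control a sum along the orbit, so in part (i) below it also vanishes at both fixed points.

\begin{pro}\label{pro1}
Let $h(\ep,y)$ be analytic near the origin with $h(\ep,0)=0$, and put $\kappa_h=h(\ep,y^*)/\log\Lambda$.
\begin{enumerate}[(i)]
\item There is a polynomial $a(\ep,y)$ with $a(\ep,0)=0$ such that
\[
h=\kappa_h\log w+a-a\circ f+E,\qquad E(0)=E(y^*)=0,\quad\nabla E=O(\sz y^M).
\]
\item If $r>0$, there is a polynomial $\tilde a(\ep,y)$ with $\tilde a(0,0)=-\nabla h(0,0)\cdot b/r$ such that
\[
h=\tilde a-g\cdot(\tilde a\circ f)+E,\qquad E(0)=0,\quad\nabla E=O(\sz y^M).
\]
\item Both decompositions also hold for $h=R$, with $\nabla E=O(\varpi\sz y^M)$. Then $a,\tilde a$ are polynomials in $y$ of bounded degree with coefficients $O(\varpi)$, and
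\[
\kappa_R=R'/q+O(\ep\varpi),\qquad\tilde a(0)=-R'/r+O(\ep\varpi).
\]
\end{enumerate}
\end{pro}

\begin{proof}
(i) The function $h-\kappa_h\log w$ is analytic and vanishes at both fixed points. Subtracting any $a-a\circ f$ preserves these properties. We show how to remove the lowest homogeneous part of such a function. Let its degree be $d\ge1$.

On $v=0$ this part vanishes along the lines $t=0$ and $t=c\ep$. It is therefore $t(t-c\ep)p(\ep,t)$, with $p=0$ if $d=1$. Choose $a_1(\ep,t)$ homogeneous of degree $d-1$ with $\partial_ta_1=-p/q$. By \eqref{eq:quad}, subtracting $a_1-a_1\circ f$ leaves a part $p_1$ of degree $d$ that vanishes on $v=0$. The series
\[
a_2=\sum_{n\ge0}p_1(\ep,t,\Theta^nv)
\]
converges to a homogeneous polynomial, and $a_2-a_2\circ f=p_1$ up to terms of higher degree. We do this for $d=1,\dots,M$, and finally subtract $a(\ep,0)$ from $a$.

(ii) Now the remainders vanish only at $y=0$, so the part of degree $d$ is $t\,p(\ep,t)$ on $v=0$. For $a_1(\ep,t)$ homogeneous of degree $d-1$, the function $a_1-g\cdot(a_1\circ f)$ starts in degree $d$. On $v=0$ its part of that degree is
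\[
-t\,[q(t-c\ep)\partial_t+r]\,a_1 .
\]
The operator in brackets is diagonal in the basis $\ep^{d-1-k}(t-c\ep)^k$, with eigenvalues $qk+r>0$. We can thus solve for $a_1$, and remove the terms containing $v$ as before. The step $d=1$ gives $\tilde a(0,0)$.

(iii) Apply (i) and (ii) to each monomial in the Taylor polynomial of $R$ of degree $M$, whose coefficients are $O(\varpi)$. The Taylor remainder $h_0$ has gradient $O(\varpi|y|^M)$, and $\kappa_{h_0}=O(\varpi\ep^M)$. Add $h_0-\kappa_{h_0}\log w$ to $E$ in the first decomposition, and $h_0$ in the second. The formula for $\kappa_R$ follows from the expansions of $y^*$ and $\Lambda$.
\end{proof}

\subsection{Summing along the orbits}

Let $\Omega=\{y:|y|<\delta,\ \tau(y)\ne0,\ |\arg\tau(y)|<4\pi/5\}$. For $y\in\Omega$ write $y_n=f^n(y)$ and $\tau_n=\tau(y_n)$.

\begin{pro}\label{pro2}
For sufficiently small $\delta$, all $0<\ep\le\delta$ and all $y\in\Omega$, we have $\sup_n|y_n|=O(\sz y)$. For fixed $\ep$, the orbit $y_n$ tends to $0$ geometrically and locally uniformly. Moreover $\sum_n\log w(y_n)=\log(\bar\tau/\tau_0)$ with principal logarithms, and
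\begin{align}
&\sum_{n\ge0}\sz{y_n}\min(|y_n|,|y_n-y^*|)=O(\sz y),\label{eq:s1}\\
&\sum_{n\ge0}|\tau_n/\tau_0|^\kappa\sz{y_n}|y_n|=O\big((1+\ep/|\tau_0|)^\kappa\sz y\big)\qquad\text{if }r>0.\label{eq:s2}
\end{align}
\end{pro}

\begin{proof}
While the orbit stays in a small neighborhood of $0$, the ratio $\tau_{n+1}/\tau_n$ is close to $1$. Lemma \ref{lem3} and induction then give
\begin{equation}\label{eq:v}
|\tilde v_n|\le\vartheta^n|\tilde v_0|+C|\tau_n|^2 .
\end{equation}
Hence $\zeta_n=1/\tau_n$ satisfies
\[
\zeta_{n+1}=(\zeta_n+q)/\Lambda+O(\delta\vartheta^n|\zeta_n|+\ep+|\tau_n|).
\]
Put $\hat\tau=(\Lambda-1)/q=\bar\tau+O(\ep^2)$ and
\[
\hat\zeta_n=\Lambda^{-n}\zeta_0+(1-\Lambda^{-n})/\hat\tau,\qquad d_n=\Lambda^{-n}|\zeta_0|+(1-\Lambda^{-n})/\hat\tau .
\]
The condition on $\arg\tau_0$ gives $|\hat\zeta_n|\ge c_5d_n$ with $c_5=\cos(2\pi/5)$.

Suppose that $|\zeta_k-\hat\zeta_k|\le c_5d_k/2$ for $k\le n$. Then $|\tau_k|\le C/d_k\le C\sz y$, so the orbit is still in the neighborhood. Since $\Lambda^{k-n-1}d_k\le d_{n+1}$ and $q\sum_{k=1}^{n+1}\Lambda^{-k}\le d_{n+1}$,
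\[
|\zeta_{n+1}-\hat\zeta_{n+1}|\le C\delta\sum_{k\le n}\Lambda^{k-n}(\vartheta^kd_k+1)\le C\delta\,d_{n+1}.
\]
Here $C$ does not depend on $\delta$, so the induction closes for small $\delta$. Thus $\zeta_n=\hat\zeta_n(1+O(\delta))$ for all $n$. In particular the $\tau_n$ stay away from the negative axis, and the logarithms telescope.

Let $n_1$ be the first $n$ with $\Lambda^n\ge(1+\hat\tau/|\tau_0|)/\delta$. Then $\tau_{n_1}=\bar\tau(1+O(\delta))$. Also $\tilde v_{n_1}=O(\ep^2)$ by \eqref{eq:v}, because $n_1$ is at least of order $1/\ep$. So $y_{n_1}=O(\delta\ep)$. In the norm $\|y\|=\max_j|y_j|/b_j$, Lemma \ref{lem1}(ii) gives $\|f(y)\|\le(1-c_1\ep+C\|y\|)\|y\|$. For small $\delta$ the orbit therefore contracts by the factor $1-c_1\ep/2$ from time $n_1$ on. We now fix $\delta$. We have proved the convergence, and $\sum_{n\ge n_1}\sz{y_n}|y_n|=O(\ep)$.

For $n<n_1$, the bound $|\tau_n|\le C/d_n$ yields
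\[
|\tau_n|\le C\Lambda^n|\tau_0|,\qquad|\tau_n|\le C\max\big(\ep,(|\zeta_0|+n)^{-1}\big),
\]
and $\Lambda^{n_1}\le C(1+\ep/|\tau_0|)$. The first bound gives $\ep\sum_{n<n_1}|\tau_n|=O(\sz y)$. The second then gives $\sum_{n<n_1}|\tau_n|^2=O(\sz y)$. Since $|y_n-y^*|\le C(|\tau_n|+\vartheta^n\sz y)$, we obtain \eqref{eq:s1}.

For \eqref{eq:s2}, note that $|\tau_n/\tau_0|\le C(1+\ep/|\tau_0|)$ for all $n$, and that $\sz{y_n}^2\le C(\ep^2+|\tau_n|^2+\vartheta^n\sz y^2)$. The only sum not yet estimated is $\ep^2\sum_{n<n_1}\Lambda^{\kappa n}$. It is $O(\ep(1+\ep/|\tau_0|)^\kappa)$ because $\kappa(0)>0$.
\end{proof}

\subsection{The PGF near its singularity}

Take $\delta$ so small that all these orbits lie well inside the domain of $R$. Then take $\varrho$ so close to $1$ that $|(\varrho-1)\one|<\delta$. Iterating \eqref{eq:F} gives
\begin{equation}\label{eq:iter}
F(y)=G_\infty+\sum_{n\ge0}G_nR(y_n),\qquad G_n=\prod_{k<n}g(y_k),
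\end{equation}
at the points of $\Omega$ that correspond to the unit polydisc. By Proposition \ref{pro2} the right side is analytic on $\Omega$, and we keep the name $F$ for it.

\begin{pro}\label{pro3}
The following hold uniformly on $\Omega$.
\begin{enumerate}[1.]
\item If $r>0$, then $\varpi=O(\ep^\kappa)$ and
\[
F(y)=C_\ep(\bar\tau/\tau)^\kappa\e^{a(\ep,y)}\big(1+O(\sz y^M)\big)+\tilde a(y),\qquad C_\ep=1-\tilde a(0).
\]
Here $a$ comes from Proposition \ref{pro1}(i) for $h=\log g$, and $\tilde a$ from Proposition \ref{pro1}(iii).
\item If $r=0$, put $C_\ep=\kappa_R$. Then $C_\ep\asymp\varpi$, $1/C_\ep=\log(1/\ep)+O(1)$, and
\[
F(y)=C_\ep\big(-\log\tau+\bar a(y)+O(\sz y^M)\big),
\]
where $\bar a$ is a polynomial with bounded degree and bounded coefficients.
\end{enumerate}
\end{pro}

\begin{proof}
Let $r>0$. Sum the decomposition of $\log g$ along the orbit and use \eqref{eq:s1}. This gives
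\[
G_\infty=(\bar\tau/\tau_0)^\kappa\e^{a(\ep,y)}\big(1+O(\sz y^M)\big),\qquad|G_n|\le C|\tau_n/\tau_0|^\kappa .
\]
Next insert $R=\tilde a-g\cdot(\tilde a\circ f)+E$ into \eqref{eq:iter}. The sum telescopes, and \eqref{eq:s2} gives
\begin{equation}\label{eq:pre}
F(y)=(1-\tilde a(0))G_\infty+\tilde a(y)+O\big(\varpi(1+\ep/|\tau|)^\kappa\sz y^M\big).
\end{equation}

To bound $\varpi$, use \eqref{eq:pre} with $M=1$ at $y=-x\one$, where $\ep\le x\le1-\varrho$. There $\tau\asymp x$, so
\begin{equation}\label{eq:real}
rF(-x\one)+R'=O\big((\ep/x)^\kappa+\varpi x\big).
\end{equation}
We may assume $\varpi\ge\ep^\kappa$. Then \eqref{eq:real} at $x=(1-\varrho)/2$ verifies the hypothesis of Lemma \ref{lem2}(iii). By Lemma \ref{lem2}(ii), it follows that
\[
c_2c_3\varpi\le C\big((\ep/x)^\kappa+\varpi x\big)
\]
for all such $x$. Fixing $x$ small gives $\varpi=O(\ep^\kappa)$. The error in \eqref{eq:pre} is then $O((\ep/|\tau|)^\kappa\sz y^M)$, which proves part 1.

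Let $r=0$. Then $G_n=1$, and Proposition \ref{pro1}(iii) with \eqref{eq:s1} gives
\[
F(y)=(1+\kappa_R\log\bar\tau)-\kappa_R\log\tau+a(y)+O(\varpi\sz y^M).
\]
At $y=(\varrho-1)\one$ the left side equals $\varpi$, so $1+\kappa_R\log\bar\tau=O(\varpi)$. Hence $F(-x\one)=O(\varpi)$ for each fixed small $x>0$, and Lemma \ref{lem2}(iii) applies. Lemma \ref{lem2}(ii) at $z=\one$ now gives $R'\asymp\varpi$, so $\kappa_R\asymp\varpi$. Dividing by $\kappa_R$ proves part 2.
\end{proof}

We now substitute $y=Y(\e^{\theta-u})$. By \eqref{eq:theta}, $\tau$ becomes $u$ times an analytic function that is positive at the origin, and $\tau=\bar\tau$ at $u=\theta$. So for small $\delta_1$ the sector
\[
\Delta=\{u:0<|u|\le\delta_1,\ |\arg u|\le3\pi/4\}
\]
is mapped into $\Omega$. On $\Delta$, Proposition \ref{pro3} and \eqref{eq:F} give
\begin{align}
\Phi(\e^{\theta-u})&=C_\ep(\theta/u)^\kappa\big[P(\ep,u)+O((\ep+|u|)^M)\big]+\ep^\kappa H_\ep(u),&&r>0,\label{eq:P1}\\
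\Phi(\e^{\theta-u})&=C_\ep\big[-\log u+H_\ep(u)+O((\ep+|u|)^M)\big],&&r=0.\label{eq:P0}
\end{align}
Here $H_\ep$ is analytic and uniformly bounded on the whole disc $|u|\le\delta_1$. The function $P$ is analytic in $(\ep,u)$, does not depend on the thresholds, and satisfies $P(\ep,\theta)=1$. By Pringsheim's theorem the power series $\Phi$ converges for $|z|<\e^\theta$.

\subsection{Main result}

\begin{thm}\label{thm1}
Consider the model of Section \ref{sec2}, with $\kappa$ and $\theta$ given by \eqref{eq:kappa} and \eqref{eq:theta}. For every $M\ge1$ the following hold uniformly in $n\ge1$ and sufficiently small $\ep>0$.
\begin{enumerate}[1.]
\item If $r>0$, then
\[
\P\{Z=n\}=C_\ep\frac{\theta^{\kappa}n^{\kappa-1}\e^{-\theta n}}{\Gamma(\kappa)}
\Big\{1+\sum_{1\le j+k<M}c_{jk}\frac{\ep^j}{n^k}+O\big((\ep+n^{-1})^M\big)\Big\}.
\]
The constants $c_{jk}$, $j,k\ge0$, do not depend on $\ep$, $n$, $M$ or the thresholds. The factor $C_\ep=1+O(\ep^\kappa)$ may depend on $M$, but not on $n$ or on the choice of $Z$. It equals $1$ in the classical model.
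\item If $r=0$, then
\[
\P\{Z=n\}=C_\ep\frac{\e^{-\theta n}}{n}\Big\{1+O\big((\ep+n^{-1})^M\big)\Big\},\qquad\frac1{C_\ep}=\log\frac1\ep+O(1).
\]
\end{enumerate}
\end{thm}

\begin{proof}
We first bound $\Phi$ away from $z=1$. Since $F$ has nonnegative coefficients in $z$, Proposition \ref{pro3} shows that $F=O(C_\ep\ep^\kappa)$ on compact subsets of the open unit polydisc. By Lemma \ref{lem1}(iv) and \eqref{eq:F}, there is $c_6>0$ such that $\Phi(\e^{\theta-u})$ is analytic and $O(C_\ep\ep^\kappa)$ for $\operatorname{Re}u\ge-c_6$ and $\delta_1/2\le|\operatorname{Im}u|\le\pi$.

Fix $\varphi\in(\pi/2,3\pi/4)$ with $c_7=\delta_1|\cos\varphi|\le c_6$. In Cauchy's formula
\[
\e^{\theta n}\P\{Z=n\}=\frac1{2\pi\mathrm i}\int\Phi(\e^{\theta-u})\e^{nu}\,du
\]
we may use a contour made of three pieces: the arc $|u|=\delta_1/n$, $|\arg u|\le\varphi$; the rays $\arg u=\pm\varphi$ out to $|u|=\delta_1$; and vertical segments on $\operatorname{Re}u=-c_7$ up to $\operatorname{Im}u=\pm\pi$.

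The vertical segments contribute $O(C_\ep\ep^\kappa\e^{-c_7n})$. So does the term $H_\ep$, whose contour can be moved to $\operatorname{Re}u=-c_7$. On the arc and the rays,
\[
\int|u|^{-\kappa}(\ep+|u|)^M|\e^{nu}|\,|du|=O\big(n^{\kappa-1}(\ep+n^{-1})^M\big).
\]
We may therefore drop the error terms in \eqref{eq:P1} and \eqref{eq:P0}, and replace $P$ by its Taylor polynomial of degree $M-1$. Extending the rays to infinity costs another exponentially small term. Hankel's formula maps $-\log u$ to $1/n$, and $u^{k-\kappa}$ to
\[
\frac{n^{\kappa-1}}{\Gamma(\kappa)}\cdot\frac{(\kappa-1)\cdots(\kappa-k)}{n^k}.
\]
Expanding the last numerator in $\ep$ gives both formulas. The $c_{jk}$ are those of the classical model, where uniqueness of asymptotic expansions shows that they do not depend on $M$.
\end{proof}

For $r>0$, Theorem \ref{thm1} answers the questions of Section \ref{sec1} as follows.
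\begin{enumerate}[R1.]
\item The perturbation series is valid to every order. Each coefficient comes from the finite computation in Proposition \ref{pro1}(i).
\item To every order, the boundary equations affect only the normalization, and only by $O(\ep^\kappa)$.
\item The expansion holds throughout the tail. At a fixed small $\ep$, the upper and lower limits of $n^{1-\kappa}\e^{\theta n}\P\{Z=n\}$ as $n\to\infty$ are positive and finite. Their ratio is $1+O(\ep^M)$ for every $M$. We do not claim that they coincide.
\end{enumerate}

\begin{rmk}\label{rmk1}
The first correction is determined by the mean in the classical model. Since $P(\ep,\theta)=1$, we have $P=1+\alpha(\theta-u)+O((\ep+|u|)^2)$ for a constant $\alpha$. Differentiating \eqref{eq:P1} with $M=2$ at $u=\theta$ gives $\E Z=\kappa/\theta+\alpha+O(\ep)$ in that model. For all thresholds, the braces in part 1 are then
\[
1+\alpha\Big(\theta-\frac{\kappa-1}n\Big)+O\big((\ep+n^{-1})^2\big).
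\]
\end{rmk}

\section{Uniform tail asymptotics of queue lengths and waiting times}\label{sec5}

In this section $r>0$. Let $L_i$ be the time-stationary number of type $i$ customers, and $W_i$ their stationary FCFS waiting time. Let $U$ be uniform on $[\varsigma_i,1]$, and let $\Gamma_{\kappa+1}$ be an independent gamma variable with shape $\kappa+1$ and rate $1$.

\subsection{Preliminary}

For $\eta\asymp\ep$, the variable $V_0=U\Gamma_{\kappa+1}/\eta$ has moment generating function
\begin{equation}\label{eq:phi0}
\Psi_0(s)=\frac{\eta\big[(1-s/\eta)^{-\kappa}-(1-\varsigma_is/\eta)^{-\kappa}\big]}{\kappa(1-\varsigma_i)s}.
\end{equation}
The next lemma uses only low frequencies, so it needs no nonlattice condition.

\begin{lem}\label{lem4}
Let $V\ge0$, and let $\Psi(s)=\E\e^{sV}$ be finite for $s<\eta$. Suppose that $\Psi(\eta-u)$ continues analytically to a fixed sector $0<|u|\le\delta_2$, $|\arg u|\le2\pi/3$, and that there
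\begin{equation}\label{eq:hyp}
\Psi(\eta-u)-\Psi_0(\eta-u)=O\big(\ep(1+\ep/|u|)^\kappa\big).
\end{equation}
Then $\P\{V>x\}=\P\{V_0>x\}(1+O(\ep))$ uniformly in $x\ge0$.
\end{lem}

\begin{proof}
For real $x$ put
\[
A(x)=\e^{\eta x}\P\{V>x\},\qquad A_0(x)=\e^{\eta x}\P\{V_0>x\},\qquad p(x)=(1+\ep|x|)^{\kappa-1}.
\]
The density of $U\Gamma_{\kappa+1}$ at $y$ is proportional to $\int_y^{y/\varsigma_i}\xi^{\kappa-1}\e^{-\xi}d\xi$. Hence $A_0\asymp p$ on $[0,\infty)$, while $A_0=O(p)$ and $A_0'=O(\ep p)$ on $\mathbb R$. Convolution with a rapidly decreasing function preserves bounds by $p$.

The function $A-A_0$ vanishes for $x<0$. Its Laplace transform is
\[
D(u)=\frac{(\Psi-\Psi_0)(\eta-u)}{\eta-u}=O\Big(\frac{\ep(1+\ep/|u|)^\kappa}{\ep+|u|}\Big),
\]
where the maximum principle is used on $|u-\eta|\le\eta/2$. In particular the nonnegative function $A$ is tempered.

Define $k(x)=(2\pi\mathrm i)^{-1}\int D(u)\e^{ux}du$ for $x\ge0$, and $k=0$ elsewhere. The contour consists of a small arc around $0$ and the rays $\arg u=\pm2\pi/3$ out to $|u|=\delta_2$. Taking the radius of the arc to be $\delta_2/(1+x)$ shows that $k=O(\ep p)$. By Cauchy's formula, the Laplace transform of $A-A_0-k$ near $0$ is the Cauchy integral of $D$ over the outer arc of the sector. It is thus analytic and $O(\ep)$ on $|u|\le\delta_2/2$.

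Let $\psi$ be a fixed Schwartz function with Fourier transform supported in $(-\delta_2/4,\delta_2/4)$. Fourier inversion and one integration by parts give $\psi*(A-A_0-k)=O(\ep/(1+|x|))$. Therefore
\begin{equation}\label{eq:smooth}
\psi*(A-A_0)=O(\ep p).
\end{equation}

Choose $\psi\ge0$ with integral $1$ and positive on $[-1,1]$. Since $A(x-h)\ge\e^{-\eta h}A(x)$ for $h\ge0$, we have $A\le C\psi*A=O(p)$. The positive measure $\nu(dx)=\e^{\eta x}\P\{V\in dx\}$ equals $\eta A\,dx-dA$. Applying \eqref{eq:smooth} also to $\psi'$, we get
\[
\psi*\nu=\eta\,\psi*A-\psi'*A=O(\ep p).
\]
So $\nu([x,x+1])$, and with it the variation of $A$ on $[x,x+1]$, is $O(\ep p(x))$. Hence $A-\psi*A=O(\ep p)$. The same holds for $A_0$, and \eqref{eq:smooth} gives $A-A_0=O(\ep p)$.
\end{proof}

\subsection{The PGFs of the stationary distributions}

Let $\Phi^b,\Phi^c$ be the PGFs of $X_i^b,X_i^c$. Every visit beginning or service completion at $Q_i$ is also a service beginning or a visit completion. Counting these epochs gives the PGF at departures; see \cite{Borst}. By level crossing and PASTA it is also the PGF of $L_i$:
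\begin{equation}\label{eq:L}
\E z^{L_i}=\frac{\beta_i(\lambda_i(z-1))\,[\Phi^b(z)-\Phi^c(z)]}{\lambda_i\,\E\mathcal T\,[z-\beta_i(\lambda_i(z-1))]},
\end{equation}
where $\mathcal T$ is the cycle length.

Suppose that $Q_i$ is gated or exhaustive and $N_i\le1$. Then a customer's sojourn time is not affected by later type $i$ arrivals. The distributional form of Little's law \cite{Keilson} gives
\begin{equation}\label{eq:W}
\E z^{L_i}=\beta_i(s)\,\E\e^{sW_i},\qquad s=\lambda_i(z-1).
\end{equation}

\subsection{Main results of uniform tail asymptotics}

\begin{thm}\label{thm2}
Let $r>0$, let $\theta_i$ be the solution of \eqref{eq:theta} for $Z=X_i^b$, and put $\eta_i=\lambda_i(\e^{\theta_i}-1)$. Then
\[
\sup_{x\ge0}\left|\frac{\P\{L_i>x\}}{\P\{U\Gamma_{\kappa+1}>\theta_ix\}}-1\right|=O(\ep).
\]
If $Q_i$ is gated or exhaustive and $N_i\le1$, then also
\[
\sup_{x\ge0}\left|\frac{\P\{W_i>x\}}{\P\{U\Gamma_{\kappa+1}>\eta_ix\}}-1\right|=O(\ep).
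\]
\end{thm}

\begin{proof}
For $V=L_i$ put $z=\e^s$ and $\eta=\theta_i$. For $V=W_i$ put $z=1+s/\lambda_i$ and $\eta=\eta_i$. By \eqref{eq:L} and \eqref{eq:W}, in both cases
\[
\Psi(s)=\tilde m(s)\frac{\Phi^b-\Phi^c}{d\,s},
\]
where $\tilde m=1+O(|s|)$ is analytic in a fixed disc and $d$ is determined by $\Psi(0)=1$.

Write $u=\eta-s$ and work in the sector of Lemma \ref{lem4}, with $\delta_2$ small. For $W_i$ this $u$ differs from the one in \eqref{eq:P1} by an analytic factor that is positive at the origin. Take $M=1$ in \eqref{eq:P1} and subtract the value at $s=0$. This gives
\[
\Phi^b-1=C_\ep\big[(1-s/\eta)^{-\kappa}-1\big]+O\big((\ep+|u|)(1+\ep/|u|)^\kappa\big).
\]

If $\varsigma_i>0$, then at $\ep=0$ the vector $Y'(1)$ for $X_i^c$ is $\varsigma_i$ times that for $X_i^b$. So the singularity of $\Phi^c$ lies at $\eta_c=\eta/\varsigma_i+O(\ep^2)$. The point $\eta_c-s$ has argument at most $2\pi/3$ in absolute value, and modulus of order $\ep+|u|$. Hence \eqref{eq:P1} gives, with the same $C_\ep$,
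\[
\Phi^c-1=C_\ep\big[(1-\varsigma_is/\eta)^{-\kappa}-1\big]+O(\ep+|u|).
\]
If $\varsigma_i=0$, then $X_i^c=0$ off $\mathcal B$, and the same formula follows from \eqref{eq:B}.

Subtract the two formulas and divide by $s$, using the maximum principle on $|s|\le\eta/2$. By \eqref{eq:phi0},
\[
\tilde m(s)\frac{\Phi^b-\Phi^c}{s}=\frac{C_\ep\kappa(1-\varsigma_i)}\eta\,\Psi_0(s)+O\big((1+\ep/|u|)^\kappa\big).
\]
At $s=0$ this gives $d=C_\ep\kappa(1-\varsigma_i)/\eta+O(1)$. Since $\Psi_0=O((1+\ep/|u|)^\kappa)$, we obtain \eqref{eq:hyp}. The continuation has no singularity on $[0,\eta)$, so $\Psi$ is finite there by the Pringsheim--Landau theorem. Lemma \ref{lem4} completes the proof.
\end{proof}

The usual heavy-traffic approximation keeps only the leading terms of the two parameters. We can now say how far it reaches.

\begin{cor}\label{cor1}
Let $(V,\eta)$ be $(L_i,\theta_i)$ or $(W_i,\eta_i)$, under the respective assumptions of Theorem \ref{thm2}. If $x=x(\ep)\ge0$ is $o(\ep^{-2})$, then
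\[
\P\{V>x\}\sim\P\{U\Gamma_{\kappa(0)+1}>\eta'(0)\ep x\},\qquad\ep\downarrow0 .
\]
If $\eta''(0)\ne0$, the condition $x=o(\ep^{-2})$ is also necessary.
\end{cor}

\begin{proof}
The function $(1+y)^{1-\kappa}\e^y\,\P\{U\Gamma_{\kappa+1}>y\}$ extends to a positive continuous function of $(\kappa,y)\in(0,\infty)\times[0,\infty]$. By Theorem \ref{thm2}, the logarithm of the ratio of the two sides is therefore
\[
-(\eta-\eta'(0)\ep)x+O\big(\ep\log(2+\ep x)\big)+o(1).
\]
Both claims follow from $\eta-\eta'(0)\ep=\eta''(0)\ep^2/2+O(\ep^3)$.
\end{proof}

\section{An explicit example}\label{sec6}

Take two exhaustive queues with $\lambda_1=\lambda_2=\rho/2$, exponential service times of mean $1$, and constant switch-over times $r/2>0$. Then $\gamma=\ep$, and the second fixed point is $z^*=(1/\rho,1/\rho)$. Each $h_j$ depends only on the other coordinate, and its derivative at $z^*$ is $1/(2\rho-1)$. For $Z=X_1^b$, the first map applied sends $(1/\rho,1)$ to $z^*$. Hence, for all thresholds,
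\[
\Lambda=\frac1{(2\rho-1)^2},\qquad\theta_1=-\log\rho,\qquad\eta_1=\frac\ep2,\qquad\kappa=\frac{r\ep}{\log\Lambda}=\frac r4(1-\ep)+O(\ep^2).
\]
In the classical model the means are known \cite{Takagi}:
\[
\E X_1^b=\frac{r(1-\ep^2)}{4\ep},\qquad\E W_1=\frac{1-\ep}\ep+\frac{r(1+\ep)}{4\ep}.
\]
Thus $\alpha=3r/8$ in Remark \ref{rmk1}, and for all thresholds
\[
\P\{X_1^b=n\}=C_\ep\frac{\theta_1^\kappa n^{\kappa-1}\rho^n}{\Gamma(\kappa)}
\Big\{1+\frac{3r}8\Big(\theta_1-\frac{\kappa-1}n\Big)+O\big((\ep+n^{-1})^2\big)\Big\}.
\]
Since $\theta_1''(0)=1$, Corollary \ref{cor1} shows that the usual approximation of $\P\{L_1>x\}$ is asymptotically correct exactly when $x=o(\ep^{-2})$.

The approximation of $W_1$ in Theorem \ref{thm2} has mean $(\kappa+1)/\ep$. In the classical model,
\[
\E W_1-\frac{\kappa+1}\ep=\frac r2-1+O(\ep).
\]
A uniform relative bound on the tails implies the same bound on the means. So for $r\ne2$ the error for $W_1$ in Theorem \ref{thm2} has exact order $\ep$.

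\section{Conclusions}\label{sec7}

For cyclic polling systems with Poisson arrivals, exponential moments and fixed visit thresholds, one expansion describes the queue lengths at visit epochs both in heavy traffic and in the far tail. It holds to every order, provided the decay rate and the power are kept at their exact values. With positive switch-over times the thresholds contribute only a constant factor, although they remove the branching property.

The results concern loads near one, and we have not made the constants explicit. The proof needs the policy to agree with a branching policy whenever the polled queue is long. It therefore does not cover $k$-limited service, thresholds that interrupt a visit, or thresholds that grow with the load. Uniform expansions for these policies are a natural next problem.

\end{document}
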